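# Shared Effort with a Threshold beyond Two Players: Close Budgets, Far Budgets and a Sharp Hardness Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a shared effort game, players split budgets among linear projects, and each project's value is divided equally among those who contribute at least a fraction $\theta\in(0,1)$ of its largest contribution. Polevoy, Trajanovski and de Weerdt characterised the existence of a pure Nash equilibrium for two players and asked about more. We give necessary and sufficient conditions for any number of players in two regimes. One has sufficiently close budgets, together with a unique best project or a dominant largest budget. The other has rapidly decreasing budgets and arbitrary projects. For two players these regimes cover every game, so our results contain the known theorem.

We also find how close the budgets must be. For generic project coefficients, a single inequality decides existence when the smallest budget is at least $\beta^*$ times the largest, where $\beta^*=\theta/(1-\theta+\theta^2)$ for $\theta\le 1/2$ and $\beta^*=1$ otherwise. For every fixed rational $\theta$, replacing $\beta^*$ by any smaller constant makes the problem NP-hard, already with two projects. For arbitrary budgets, existence and the exact prices of anarchy and stability are computable in polynomial time when the number of players and the number of projects sharing a coefficient are bounded.

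**Keywords:** shared effort games, contribution threshold, pure equilibrium, price of anarchy, NP-hardness

## 1. Introduction

Researchers divide their time among papers, and volunteers divide theirs among community projects. Credit is often split equally, but only among those whose effort is comparable to that of the main contributor. A participant can therefore do just enough to be counted, or so much that the others no longer count. Shared effort games with a threshold [10, 11] describe this tension. The first question about them is whether any division of effort is stable.

**Example 1.** Let the threshold be $1/5$, and let three papers yield $12$, $6$ and $2$ units of credit per hour. Two researchers have $1000$ and $50$ hours. It is stable for the second to spend all her time on the second paper, while the first puts $10$ hours there, just enough to be an author, and the rest into the best paper. Now add a third researcher with a single hour. As we shall see, no stable division remains.

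The main theorem of Polevoy, Trajanovski and de Weerdt [11, Theorem 3] determines when a two-player game has a pure Nash equilibrium. It treats close and far budgets separately. For more players and $0<\theta<1$, that paper gives sufficient conditions and simulations, and leaves the characterisation open. We know of no later progress on this question.

**Our Contributions**

- **For any budgets,** an equilibrium of $n$ players uses only projects with the $n$ largest coefficient values. This yields a polynomial algorithm for existence and efficiency when $n$ and the multiplicities of these values are bounded (Theorem 1).
- **For close budgets,** we characterise existence for any $n$, under either of two explicit closeness assumptions with side conditions (Theorem 2). Every equilibrium is then socially optimal.
- **For far budgets,** meaning budgets that decrease at an explicit geometric rate, we characterise existence for any $n$ and any projects. A greedy rule checks the conditions and constructs an equilibrium (Theorem 3). At $n=2$, Theorems 2 and 3 together are exactly [11, Theorem 3].
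- **For the limits of characterisation,** we show that the budget ratio Theorem 2 requires for generic coefficients is sharp: below it, existence is NP-hard with two projects (Theorem 4). The construction also refutes the form of a general characterisation conjectured in [11].

Section 2 defines the games. Section 3 treats existence and efficiency, and Section 4 treats hardness. Related work and conclusions follow in Sections 5 and 6. The longer proofs are in Appendix A.

## 2. Model

There are $n\ge2$ players, $m$ projects and a threshold $\theta\in(0,1)$. Unlike [11], we number the players from the richest, so the budgets are $b_1\ge\dots\ge b_n>0$. Put
$$T=b_1+\dots+b_n,\qquad S_q=b_{q+1}+\dots+b_n .$$
Project $j$ has a coefficient $\alpha_j>0$. The distinct coefficients are $a_1>\dots>a_L$, and $a_{L+1}=0$. The $k_q$ projects with coefficient $a_q$ form *level* $q$.

Player $i$ chooses *bids* $x_{ij}\ge0$ with $\sum_jx_{ij}\le b_i$. Let $X_j=\sum_ix_{ij}$ and $M_j=\max_ix_{ij}$. Project $j$ is *used* if $X_j>0$, and *vacant* otherwise. Player $i$ *wins* a used project $j$ if $x_{ij}\ge\theta M_j$. Each of its $w_j$ winners receives $\alpha_jX_j/w_j$, and a player's utility is the sum of what she receives.

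By NE we mean a pure Nash equilibrium. The social welfare is $\sum_j\alpha_jX_j$, and its maximum is $a_1T$. The prices of anarchy and stability, PoA and PoS, are the infimum and supremum of the welfare of an NE, divided by $a_1T$. In algorithmic statements all data are rational.

**Definition 1.** A winner $i$ of $j$ is a *leader* if $x_{ij}=M_j$ and a *rider* if $x_{ij}=\theta M_j$. She is *free* at $j$ if $x_{ij}>\theta M_j$, so leaders are free. A player is *active* if she wins some project. The *rate* of a project is $r_j=\alpha_j/w_j$ if it is used, and $r_j=\alpha_j$ if it is vacant.

Raising a winning bid adds no winners, so it earns at least $r_j$ per unit. In particular, a player's payoff from a project is nondecreasing in her bid.

**Definition 2.** The coefficients are *generic* if $\alpha_j/\alpha_{j'}\ne w/w'$ for all projects $j\ne j'$ and all $w,w'\in\{1,\dots,n\}$.

Genericity excludes a set of measure zero. It makes the rates of different projects distinct in every profile.

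## 3. Pure Nash Equilibrium

We start with facts that hold for all budgets. The first two extend exchange arguments used for two players in [11].

**Lemma 1.** The following hold in every NE.

(a) An active player spends her whole budget, all of it on projects she wins. An inactive player $i$ has $b_i<\theta M_j$ for every $j$.

(b) If $i$ is free at $j$, then $r_j\ge r_{j'}$ for every $j'$ that she wins or that is vacant. Thus all projects where she is free have the same rate, denoted $\lambda_i$.

(c) A leader of a project with a rider is free nowhere else.

(d) A player who does not win a used project $j$ would receive more than $\alpha_j\theta M_j$ from it by bidding $\theta M_j$.

(e) If $b_n\ge\theta b_1$, then everyone is active, and a winner of $j$ can lower her bid to $\theta$ times the largest other bid at a loss of $r_j$ per unit. In particular, a leader can withdraw $(1-\theta)M_j$ at this rate.

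*Proof.* (a) Unspent budget and losing bids would earn a positive amount on a project that the player wins. An inactive player has utility zero, so she must be unable to win anything.

(b) Lowering a free bid slightly does not change the winners, because losing bids are strictly below the threshold. This loses $r_j$ per unit, and the amount earns at least $r_{j'}$ per unit at $j'$.

(c) Otherwise, the leader moves an arbitrarily small amount from another project where she is free. This expels the rider, for a gain bounded away from zero.

(d) She receives at least $\alpha_j(1+w_j\theta)M_j/(w_j+1)$.

(e) Everyone is active by (a), so all losing bids are zero. The lowering therefore leaves the winners unchanged, unless it empties a project that she held alone, where the claim is immediate. ∎

**Theorem 1.** Every NE uses only the first $n$ levels. If each of these levels has at most $\mu$ projects, then one can decide whether an NE exists, and if so find one and compute PoA and PoS, in time $f(n,\mu)$ times a fixed polynomial in the input length, for some function $f$.

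*Proof.* Lemma 1(b), applied to a leader, shows that a used project has a coefficient at least that of any vacant one. So it suffices to show that at most $n$ distinct coefficients are used.

Suppose that $t$ projects have riders, and choose a leader of each. By Lemma 1(c), these leaders are distinct. They win no project without riders, since all winners of such a project are free. Group the other players who are free somewhere according to $\lambda_i$. A used project without riders has all its winners in one group. If that group has $g$ members and rate $\lambda$, the project's coefficient is one of $\lambda,2\lambda,\dots,g\lambda$. Hence these projects have at most $n-t$ distinct coefficients, proving the first claim.

If $L>n$, delete all projects below level $n$ except one project $j^*$ of level $n+1$. In both games, every NE uses only the first $n$ levels, and a deviator's bids on deleted projects would earn at least as much on the vacant $j^*$. So the two games have the same equilibria.

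At most $n\mu+1$ projects remain. Listing the possible sets of winners expresses "no player has a profitable deviation from $x$" as a quantified formula in linear inequalities, whose size depends only on $n$ and $\mu$. Fourier–Motzkin elimination turns it into a union of systems of strict and weak linear inequalities. The welfare is linear, so linear programming completes the computation. ∎

### 3.1. Existence of Nash Equilibrium

We treat close budgets first. Define
$$\beta^*(\theta)=\begin{cases}\theta/(1-\theta+\theta^2)&\text{if }\theta\le1/2,\\ 1&\text{if }\theta>1/2.\end{cases}$$
Note that $\beta^*(\theta)>\theta$. The next lemma explains this quantity.

**Lemma 2.** Let the coefficients be generic and $b_n\ge\theta b_1$. In an NE, let $o$ be the used project of least rate, and let $j$ be another used project.

1. A leader of $o$ bids her whole budget there, and $(1-\theta)M_o<\theta M_j$.
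2. If a leader $i$ of $j$ wins $o$, then $(1-\theta+\theta^2)M_o<\theta b_i$.
3. If $\theta\le1/2$, then every leader of $j$ wins $o$.

**Theorem 2.** Assume at least one of the following.

(a) $b_n\ge\theta(b_1+\dots+b_\ell)$, where $\ell=\min\{m,n-1\}$, and either $k_1=1$ or $b_1\ge(1-1/n)T$.

(b) The coefficients are generic and $b_n\ge\beta^*(\theta)\,b_1$.

Then an NE exists if and only if
$$a_2\le a_1/n\qquad\text{and}\qquad b_n\ge k_1\theta b_1 .$$
In every NE, all budgets are spent entirely on level $1$, and everyone wins every project of that level.

The second inequality is automatic when $k_1=1$, and so under (b). Sufficiency is due to [11, Theorem 4]. What is new is necessity and the description of all equilibria. The proof, in the appendix, shows that the players cannot remain divided among projects of different rates.

We turn to far budgets.

**Definition 3.** The budgets are *far* if $S_1<\theta b_1$ and $S_q\le\theta(1-\theta)b_q/4$ for all $q\ge2$.

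Here player $q$ will lead level $q$, and each richer player must choose between staying out, riding, and expelling others. For an integer $c\ge0$ and a real $d\ge0$, put
$$v(c,d)=\frac{1+d+(c+1)\theta}{c+2},\qquad \kappa(c,d)=\max_{(y,g)}\ \min\left\{\frac gy,\ \frac{g-v(c,d)}{y-\theta}\right\},$$
where $(y,g)$ ranges over the two pairs
$$\left(1,\ 1+\tfrac{d+c\theta}2\right),\qquad\left(\tfrac1\theta,\ 1+d+c\theta+\tfrac1\theta\right).\tag{1}$$

**Lemma 3.** Consider a project with coefficient $a$ on which player $i$ bids $0$ or $\theta M$, where $M>0$. Among the other players, one bids $M$, exactly $c$ bid $\theta M$, and the rest bid less than $\theta M$ each and $dM$ in total. For $\lambda>0$, call $i$'s payoff from the project minus $\lambda$ times her bid her *net payoff*. The following are equivalent.

1. Her bid maximises her net payoff on $[0,\infty)$.
2. It does so on $[0,M/\theta+\varepsilon]$ for some $\varepsilon>0$.
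3. We have $\lambda/a\ge\kappa(c,d)$. In addition, $\lambda/a\ge v(c,d)/\theta$ if she bids $0$, and $\lambda/a\le v(c,d)/\theta$ if she bids $\theta M$.

Moreover, $v$ decreases in $c$ and strictly increases in $d$, the function $\kappa$ is nondecreasing in both arguments, and $\kappa>1+\theta/2$.

Let $p=\min\{n,L\}$. In the next definition, $R_q$ stands for the riders on level $q$, and $d_qb_q$ for the losing bids placed there.

**Definition 4.** A *plan* is a sequence $(R_q,d_q)_{q=1}^p$, with $R_q\subseteq\{1,\dots,q-1\}$ and $d_q\ge0$, in which each pair is *admissible* given its predecessors. Writing $\lambda_i=a_i/(|R_i|+1)$ and $c=|R_q|$, this means:

- If $c=0$, then $d_q=0$. If $c>0$, then $k_q=1$.
- Every $i\in R_q$ satisfies $R_i=\emptyset$, $\;k_ib_{i+1}+\theta^2b_q<\theta b_i$, and
$$\kappa(c-1,d_q)\le\lambda_i/a_q\le v(c-1,d_q)/\theta .$$
- Every $i<q$ outside $R_q$ satisfies $\lambda_i/a_q\ge\max\{\kappa(c,d_q),\,v(c,d_q)/\theta\}$.

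A plan is *feasible* if $\lambda_p\ge a_{p+1}$ and $\sum_qd_qb_q\le S_p$. The *greedy rule* takes $q=1,\dots,p$ in turn and chooses an admissible pair with the least $|R_q|$ and, subject to that, the least $d_q$.

**Theorem 3.** With far budgets, an NE exists if and only if both of the following hold.

1. $k_qb_{q+1}<\theta b_q$ for every $q\le\min\{p,n-1\}$.
2. A feasible plan exists.

Condition 2 holds if and only if the greedy rule, with any tie-breaking, reaches the end and gives a feasible plan. Thus one can decide existence and construct an NE in polynomial time, for any numbers of players and projects.

The proof, in the appendix, shows inductively that player $q$ can expel all poorer players from any project still open to her. This forces her to occupy level $q$. Her choices on lower levels then separate by project, and Lemma 3 describes them.

**Two players.** Let $n=2$. Assumption (a) of Theorem 2 becomes $b_2\ge\theta b_1$, and the theorem gives case 1 of [11, Theorem 3]. All remaining games have far budgets.

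If $L=1$, Theorem 3 requires $mb_2<\theta b_1$, which is case 2(c). If $L\ge2$, then $d_2=0$ in any feasible plan. The choice $R_2=\emptyset$ gives
$$k_1b_2<\theta b_1,\qquad a_1/a_2\ge\max\{1+\theta,\ (1+\theta)/(2\theta)\},$$
which is case 2(a). The choice $R_2=\{1\}$ gives
$$k_2=1,\quad(k_1+\theta^2)b_2<\theta b_1,\quad\frac{2-\theta}{2-2\theta}\le\frac{a_1}{a_2}\le\frac{1+\theta}{2\theta},\quad a_2\ge2a_3,$$
which is case 2(b).

**Example 1 (continued).** The budgets $1000,50,1$ are far. Here $\kappa(0,0)=9/8$ and $v(0,0)/\theta=3$, and feasibility forces every $d_q$ to be zero. Since $a_1/a_2=2$, we need $R_2=\{1\}$, so $\lambda_2=3$ and $2\notin R_3$. The choice $R_3=\emptyset$ fails because $\lambda_2/a_3<3$, and $R_3=\{1\}$ fails because $\lambda_1/a_3>3$. There is no NE.

### 3.2. Efficiency

Both proofs determine the structure of every equilibrium, so they give exact efficiency values.

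**Corollary 1.** Suppose that an NE exists. Under either assumption of Theorem 2, $\mathrm{PoA}=\mathrm{PoS}=1$. With far budgets and $L\ge n$, the equilibrium welfares are exactly the numbers
$$\sum_{q=1}^na_qb_q-\theta\sum_{q=1}^n\ \sum_{i\in R_q}(a_i-a_q)b_q$$
given by feasible plans.

*Proof.* The first claim follows from the last sentence of Theorem 2. For the second, the proof of Theorem 3 gives a feasible plan for each NE and an NE for each feasible plan. In both directions, each $i\in R_q$ bids $\theta b_q$ on level $q$, and every player spends the rest of her budget on her own level. ∎

## 4. Hardness of Deciding Existence

The ratio in Theorem 2(b) is where the problem stops being easy.

**Theorem 4.** Fix a rational $\theta\in(0,1)$ and a number $0<\beta<\beta^*(\theta)$. Deciding whether an NE exists is NP-hard for games with two projects, generic coefficients and $b_n\ge\beta b_1$.

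We reduce from Subset Sum, encoding the numbers in small differences between budgets. Every NE splits the players into a small group and a large one of prescribed sizes. If the small group is slightly too rich, a member of the large group joins it. If it is slightly too poor, one of its members leaves. The full proof is in the appendix.

The simulation appendix of [11] conjectures that existence is always described by finitely many cases. Each case would combine conditions on budget ratios with finitely many comparisons of coefficient ratios to quantities independent of the budgets. For fixed $n$ and $\theta$ and two projects, only finitely many coefficient ratios could then lie on a boundary between existence and non-existence. This is false.

**Corollary 2.** For every rational $\theta\in(0,1)$ there is an $n$ with the following property. For a vector $b$ of $n$ budgets, let $\mathcal E(b)$ be the set of $\rho$ for which the game with coefficients $1,\rho$ has an NE. As $b$ varies, the boundary points of the sets $\mathcal E(b)$ cover a nondegenerate interval.

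## 5. Related Work

**Shared effort.** Bachrach, Syrgkanis and Vojnović [2] bound the inefficiency of dividing effort when each player receives a fixed fraction of her marginal contribution. A positive threshold violates this assumption. Anshelevich and Hoefer [1] study budgets spread over two-person projects in a network. The relative threshold was introduced in [10], which treats two players with close budgets.

The closest work is [11]. Besides the two-player theorem, it contains the idea of matching budget levels to project levels, used there for $\theta=1$, and the equilibrium with a single rider. Our plans build on both. It also proves that best-responding is NP-hard with many projects. Theorem 4 has a different source of hardness, since with two projects best responses are computable in polynomial time [11].

**Thresholds and complexity.** Elkind, Ghosh and Goldberg [5] study contests whose prizes are shared equally by everyone meeting a given criterion. These are potential games, so pure equilibria exist. Chen, Tao and Yu [4] show that deciding whether a threshold public project with binary actions has a cooperative equilibrium is NP-complete, and is easy for sufficiently homogeneous agents. Soundy et al. [13] prove hardness of equilibrium existence when public projects need enough effort to succeed. In the last two models the threshold governs a project's success, whereas ours governs who shares its value.

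**Blotto games.** In Colonel Blotto games [12], the largest contribution wins a battlefield of fixed value. The complexity of their equilibria is studied in [3, 9]. In our games, a project's value grows with the contributions.

**Background.** Charging a price per unit of budget to separate an allocation problem, as we do with net payoffs, is the standard Lagrange multiplier argument [6]. For the NP-hardness of Subset Sum, see [7, 8].

## 6. Conclusions and Future Work

Both halves of the two-player characterisation extend to any number of players, under the assumptions of Theorems 2 and 3. With many players these halves no longer cover all games. Unless P = NP, no criterion checkable in polynomial time covers the rest.

Several questions remain. We have not optimised the separation in Definition 3. We do not know whether the bound on multiplicities can be removed from Theorem 1. Our reduction uses numbers written in binary, so strong NP-hardness is also open.

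## Appendix A. Omitted Proofs

### Proof of Lemma 2

The rates are distinct, so by Lemma 1(b) a leader of $o$ wins nothing else. Hence she bids her whole budget on $o$. If $(1-\theta)M_o\ge\theta M_j$, she can move $\theta M_j$ to $j$. By Lemma 1(d,e), she loses $r_o$ per unit and gains more than $\alpha_j>r_o$ per unit. This proves part 1. Part 2 follows by substituting $M_j\le b_i-\theta M_o$.

For part 3, part 1 gives $M_j>M_o$. A leader of $o$ has utility $U=\alpha_oX_o/w_o$ and would win $j$ by moving her whole budget there. So
$$U\ge\alpha_j\frac{X_j+M_o}{w_j+1}\ge r_jM_o .$$
A leader of $j$ who does not win $o$ can withdraw $\theta M_o\le(1-\theta)M_j$ from $j$, losing $\theta r_jM_o\le U/2$. Bidding this amount on $o$ earns more than $\alpha_oX_o/(w_o+1)\ge U/2$, a contradiction. ∎

### Proof of Theorem 2

Suppose the two inequalities hold, and let everyone split her budget equally over level $1$. No deviation can expel anyone, and no unit of effort returns more than $a_1/n$ to a deviator. So nobody can exceed her current utility $a_1T/n$.

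Conversely, fix an NE. Both assumptions imply $b_n\ge\theta b_1$, so Lemma 1(e) applies.

*Assume (a).* Let $r$ be the least rate of a used project. We claim that a player $i$ who wins only projects of rate $r$ wins every used project.

Put $m_j=\max_{i'\ne i}x_{i'j}$. These maxima can be attributed to at most $\ell$ players, so $\theta\sum_jm_j\le b_i$. Suppose $i$ does not win a used project $j_0$. At a loss of $r$ per unit, she can withdraw up to
$$b_i-\theta\sum_{j\text{ won by }i}m_j\ \ge\ \theta M_{j_0}.$$
Moving $\theta M_{j_0}$ to $j_0$ earns more than $\alpha_{j_0}\ge r$ per unit. This proves the claim.

By Lemma 1(b), the claim applies to a leader of a project of rate $r$. She thus wins every used project, so all of them have rate $r$, and the claim applies to everyone. Therefore each used project has $n$ winners and coefficient $nr$, while vacant projects have coefficients at most $r$. So exactly level $1$ is used, $a_2\le a_1/n$, and everyone has utility $a_1T/n$.

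Suppose $b_n<k_1\theta b_1$. Then $k_1>1$, so $b_1\ge(1-1/n)T$. Player $n$ bids less than $\theta b_1$ on some project of level $1$. By bidding $b_1$ there, player $1$ expels her and gets more than $a_1b_1/(n-1)\ge a_1T/n$, a contradiction.

*Assume (b),* and suppose at least two projects are used. If $\theta\le1/2$, Lemma 2 gives $(1-\theta+\theta^2)b_n<\theta b_1$, contrary to (b).

If $\theta>1/2$, all budgets equal some $b$. We show that $M_j=b$ for all used $j$, in increasing order of rate. This holds for $o$. If a leader of a later project $j$ won an earlier one, we would have $M_j\le(1-\theta)b$, contrary to Lemma 2(1). She wins no project of higher rate either, so $M_j=b$. As $2\theta>1$, each player wins exactly one project, bids $b$ there, and earns $b$ times its coefficient. Moving to a used project with a larger coefficient is then profitable, a contradiction.

So exactly one project is used, and everyone wins it. By Lemma 1(b), every other coefficient is at most $1/n$ of its coefficient. ∎

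### Proof of Lemma 3

The identity $v=\theta+(1+d-\theta)/(c+2)$ gives the monotonicity of $v$. It also shows that $g$ and $g-v$ are nondecreasing in $c$ and $d$ for both pairs in (1). Hence so is $\kappa$, and
$$\kappa\ge\kappa(0,0)=\min\left\{1+\theta,\ \frac{2-\theta}{2-2\theta}\right\}>1+\frac\theta2 .$$

Put $\rho=\lambda/a$ and $Z=1+d+c\theta$. A bid $yM$ gives the following net payoff, in units of $aM$:
$$\begin{cases}-\rho y&0\le y<\theta,\\ (Z+y)/(c+2)-\rho y&\theta\le y\le1,\\ (Z+y)/2-\rho y&1<y\le1/\theta,\\ Z+y-\rho y&y>1/\theta.\end{cases}$$
The values or right limits at the four left endpoints are $0$, $v-\rho\theta$, and $g-\rho y$ for the two pairs in (1). Statement 3 says exactly that her current net payoff is the largest of these four numbers. So 2 implies 3. Under 3 we have $\rho>1$, so each piece is decreasing and 1 follows. Clearly 1 implies 2. ∎

### Proof of Theorem 3

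Steps 1–4 prove necessity, for a fixed NE. Step 5 proves sufficiency, and Step 6 treats the greedy rule.

**Step 1: player $q$ occupies level $q$.** We prove the following by induction on $q\le p$.

> Player $q$ is free somewhere, and only on level $q$. She leads every used project of that level, and any other winners there are richer riders. If there are such riders, then $k_q=1$.

Let $J$ be the set of projects of levels $q,\dots,L$. By induction, a player richer than $q$ bids $0$ or $\theta M_j$ on each $j\in J$. So $M_j\le b_q$ on $J$, and $q$ is active by Lemma 1(a). She wins nothing outside $J$, so she spends all of $b_q$ on $J$.

For $j\in J$, let $e_j$ and $e'_j$ be the largest bids of the players poorer and richer than $q$, respectively, or zero if there are none. Put
$$t_j=\max\{e_j/\theta,\ \theta e'_j\}.$$
If $q$ does not lead $j$, then $t_j=e_j/\theta$. If she does, then $\theta e'_j\le\theta^2x_{qj}$. Hence
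$$\sum_{j\in J}t_j\le S_q/\theta+\theta^2b_q .\tag{2}$$
The last term can be omitted if no richer player rides on a project led by $q$, in particular if $q=1$. Definition 3 therefore gives $\sum_Jt_j<b_q$.

Call $j\in J$ *safe* if $x_{qj}>t_j$. Safe projects exist. Player $q$ leads them, and no poorer player wins them. Lowering her bid to any value above $t_j$ does not change their winners. So, at a loss of $\lambda_q$ per unit, she can withdraw from them any amount smaller than
$$\sum_{j\text{ safe}}(x_{qj}-t_j)=\Big(b_q-\sum_{j\in J}t_j\Big)+\sum_{j\text{ unsafe}}(t_j-x_{qj}).\tag{3}$$
She can also add to a safe project, gaining at least $\lambda_q$ per unit. Since we are in an NE, we obtain:

$(*)$ On each unsafe $j\in J$, her bid maximises her net payoff, with $\lambda=\lambda_q$, over $[0,t_j+\varepsilon]$ for some $\varepsilon>0$.

Let $j$ be an unsafe project of level $q$. The bid $y=t_j+\varepsilon$ exceeds both $e_j/\theta$ and $M_j$, so it makes her the sole winner. By $(*)$, her current payoff from $j$ is at least
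$$a_qX_j+(a_q-\lambda_q)(y-x_{qj}).$$
Since $\lambda_q\le a_q$, it follows that $\lambda_q=a_q$ and that $j$ is vacant or won by her alone.

If $\lambda_q=a_q$, every project where she is free is of level $q$ and has one winner. This includes the safe projects, and the assertion follows. If $\lambda_q<a_q$, all projects of level $q$ are safe and have further winners, who must be richer riders. Lemma 1(c) then gives $k_q=1$ and shows that she is free nowhere else. The induction is complete.

It follows that the levels beyond $p$ are vacant and the players beyond $p$ are inactive. Let $R_q$ be the set of riders on level $q$. Then $\lambda_q=a_q/(|R_q|+1)$, and Lemma 1(b) gives $\lambda_p\ge a_{p+1}$.

**Step 2: a player with riders does not ride.** A winner's payoff from a project is at most its coefficient times the sum of the average winning bid and all losing bids. Positive losing bids come only from players beyond $p$. Player $i\le p$ rides on at most one project of each level $q$ with $i<q\le p$, and the average winning bid there is at most $b_q$. Thus her utility satisfies
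$$u_i\le a_i(b_i+S_i),\qquad\text{and}\qquad u_i\le a_i\Big(\tfrac{1+\theta}2\,b_i+S_i\Big)\ \text{ if }R_i\ne\emptyset .\tag{4}$$

If $R_i\ne\emptyset$, then $i\ge2$, and Definition 3 gives $u_i<a_ib_i$. Were her bid on level $i$ less than $b_i$, raising it to $b_i$ would expel the riders and earn at least $a_ib_i$. So she bids exactly $b_i$ there and rides nowhere.

**Step 3: the conditions on the coefficients.** Let $i<q\le p$, and let $j$ be a used project of level $q$. For player $i$, this project is unsafe and $t_j=M_j/\theta$. By $(*)$, statement 3 of Lemma 3 holds with $\lambda=\lambda_i$.

If $R_q\ne\emptyset$, define $d_q$ so that the losing bids on level $q$ total $d_qb_q$. Otherwise put $d_q=0$, which only weakens the inequalities. We obtain all the inequalities on $\lambda_i/a_q$ in Definition 4, as well as $\sum_qd_qb_q\le S_p$. In particular,
$$a_{i-1}>(1+\theta/2)\,a_i\qquad(2\le i\le p).\tag{5}$$

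**Step 4: the conditions on the budgets.** Let $j$ be a project of level $q\le\min\{p,n-1\}$, and put $i=q+1$. We claim that $b_i<\theta M_j$.

Suppose not. Then $i$ is active, so $i\le p$. Also $R_q=\emptyset$, since otherwise $M_j=b_q>b_i/\theta$. By bidding everything on $j$, player $i$ gets at least $a_qb_i$ if $M_j<\theta b_i$, and at least $a_q(M_j+b_i)/2$ otherwise. In both cases she gets at least $a_q(1+\theta)b_i/2$. If $R_i\ne\emptyset$, this exceeds $u_i$ by (4), (5) and $S_i<\theta b_i/4$.

So $R_i=\emptyset$. The same estimates give $u_i<a_qb_i$, which leaves only the case $\theta b_i\le M_j<b_i$. By (3), and (2) without its last term, she can withdraw any amount below $b_i-S_i/\theta$ at a loss of $a_i$ per unit. Since $b_i-S_i/\theta>\theta b_i>\theta M_j$, she can move $\theta M_j$ to $j$. This is profitable by Lemma 1(d), proving the claim.

Summing the claim over level $q$ shows that player $q$ spends more than $k_qb_{q+1}/\theta$ there. This gives condition 1. A rider on a level $q'$ also spends $\theta b_{q'}$, by Step 2, which gives the budget inequalities of Definition 4. So $(R_q,d_q)$ is a feasible plan.

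**Step 5: sufficiency.** Assume condition 1 and take a feasible plan. Since $\kappa>1$, we have $\lambda_i>a_q\ge\lambda_q$ whenever $i<q\le p$.

The sets $R_q$ are pairwise disjoint. Indeed, suppose $r\in R_i\cap R_q$ with $i<q$, and put $c=|R_q|\ge1$. As $R_i\neq\emptyset$, we have $i\notin R_q$. Hence
$$\theta\lambda_r\le a_qv(c-1,d_q)\le\tfrac32a_qv(c,d_q)\le\tfrac32\theta\lambda_i ,$$
whereas $\lambda_r>a_i\ge2\lambda_i$.

Define a profile as follows. Each $i\in R_q$ bids $\theta b_q$ on the single project of level $q$. Each player $i\le p$ splits the rest of her budget equally over level $i$. The players beyond $p$ together bid $d_qb_q$ on level $q$, as feasibility allows.

The budget inequalities ensure that no player poorer than $q$ can win on level $q\le p$. If $p<n$, these are all the levels, so the players beyond $p$ cannot gain.

Fix $i\le p$. The utility of any strategy of hers is at most $\lambda_ib_i$ plus the sum of her net payoffs with $\lambda=\lambda_i$, and equality holds for her current strategy. So it suffices to check that each current bid maximises her net payoff on $[0,b_i]$.

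- On levels $q<i$ she cannot win, so zero is optimal.
- On level $i$, her net payoff is at most $\lambda_i$ times the others' total bid, and she attains this. Here we use that if $R_i\ne\emptyset$, she already bids $b_i$ and cannot expel the riders.
- On levels $i<q\le p$, Lemma 3 applies.
- The remaining projects are vacant, with coefficients at most $a_{p+1}\le\lambda_p\le\lambda_i$.

The profile is an NE.

**Step 6: the greedy rule.** Let $(R'_q,d'_q)$ be any plan, with rates $\lambda'_q$. We show by induction that the greedy rule does not get stuck and that its choices satisfy $|R_q|\le|R'_q|$ and $d_q\le d'_q$.

By induction, $\lambda_i\ge\lambda'_i$ for $i<q$. For $i\in R'_q$ we have $R'_i=\emptyset$, so $R_i=\emptyset$ and $\lambda_i=\lambda'_i$. Thus $(R'_q,d'_q)$ is admissible after the greedy choices. This gives $|R_q|\le|R'_q|$, and also $d_q\le d'_q$ if the sizes are equal. Otherwise, take $i\in R'_q\setminus R_q$. Then
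$$v(|R_q|,d_q)\le\theta\lambda_i/a_q\le v(|R'_q|-1,d'_q)\le v(|R_q|,d'_q),$$
so again $d_q\le d'_q$. Hence the greedy plan is feasible whenever some plan is.

To execute a step, try every size $c<q$. Lowering $d_q$ preserves all admissibility conditions except the riders' upper bounds on $\lambda_i/a_q$. So the least $d_q$ is zero or makes one of these bounds tight, which leaves at most $q$ candidates. For fixed $c$ and $d_q$, each $i<q$ is individually allowed inside $R_q$, outside it, both, or neither. Counting then decides whether a set of size $c$ exists. ∎

### Proof of Theorem 4

An instance of Subset Sum consists of positive integers $z_1,\dots,z_N$ with sum $Z$, and an integer $0\le K\le Z$. It asks whether some subset sums to $K$.

**The game.** Projects $P$ and $Q$ have coefficients $1$ and $\rho$. We shall tune $\rho$ and the largest budget $g\in[g_0,g_1]$. First fix rational constants as follows.

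*Case I: $\theta>1/2$.* Take
$$1<g_0<g_1<\min\{2\theta,\ 1/\beta,\ (1-\theta+\theta^2)/\theta\}.$$
There is one special player $H$, with budget $h=g$. Put $E=h-1$, $D=0$ and $\sigma=1$.

*Case II: $\theta\le1/2$.* Take
$$\frac{1-\theta+\theta^2}{\theta}<g_0<g_1<\min\Big\{\frac1\beta,\frac1\theta\Big\},\qquad 1<h<\min\Big\{\frac43,\ \theta(g_0+1-\theta),\ \frac{g_0}{1+\theta}\Big\}.$$
Such an $h$ exists because $g_0>1/\theta-1+\theta\ge3/2\ge1+\theta$. There are two special players, $H$ and $G$, with budgets $h$ and $g$. Put $E=(h-1)+(g-1-\theta)$, $D=1-\theta$ and $\sigma=0$.

In both cases, $E$ and $h-D-\sigma$ are bounded below by positive constants. All asymptotic notation below is uniform in $g$, with constants depending only on the choices above.

Let $t=\max\{N+2,t_0\}$ for a sufficiently large constant $t_0$. Put $\eta=t^{-5}$, $\delta=\eta/(Z+1)$, and
$$s^*(g)=D-\sigma+\frac{(h-\sigma)\,t\,(t+1+E)}{E}.$$
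This equals $t(t+g)-1$ in Case I, and $D+ht+ht(t+1)/E$ in Case II. So $s^*=\Theta(t^2)$ and $|s^*(g_0)-s^*(g_1)|=\Omega(t)$. Choose an integer $s$ between $s^*(g_0)$ and $s^*(g_1)$, at distance at least $1$ from both.

Add *ordinary* players so that $n=t+s$ in Case I and $n=t+s-1$ in Case II. Among them, $N$ *item* players have budgets $1-\delta z_i$, and the rest have budget $1$. Then $b_n\ge\beta b_1$ and $b_n>\theta b_1$. In particular, a bid of a whole budget always wins.

**Standard profiles.** Call a profile *standard* if:

- everyone other than $G$ bids her whole budget on one project, with $H$ choosing $P$;
- $G$, if present, bids $g-\theta$ on $P$ and $\theta$ on $Q$;
- $P$ has $t$ contributors and $Q$ has $s$.

Then $M_Q=1$, and all contributors win. If the numbers of the item players on $P$ sum to $y$, then
$$X_P=t+E-\delta y,\qquad X_Q=s-D-\delta(Z-y).$$
Every subset of the items occurs in this way, since $t\ge N+2$. Using these expressions for integers $-1\le y\le Z+1$, define the decreasing functions
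$$\rho_-(y)=\frac{s(X_P+1)}{(t+1)X_Q},\qquad\rho_+(y)=\frac{(s+\sigma)X_P}{t(X_Q+h)} .$$

**Claim.** Let $g\in[g_0,g_1]$, let the coefficients be generic, and let $|\rho-\rho_-(K)|\le\eta$. Then the equilibria are exactly the standard profiles with $\rho_-(y)\le\rho\le\rho_+(y)$.

The assumption on $\rho$ gives
$$\rho\Big(1-\frac Ds\Big)=1+\frac E{t+1}+O(\eta),\qquad\rho-1=\Theta(1/t).\tag{6}$$

*Which standard profiles are stable.* No player other than $G$ can afford to win both projects. This would cost at least $\theta(2-\eta)>h$ in Case I, and at least $\theta(g-\theta+1)>h$ in Case II. So for these players it suffices to consider moving the whole budget to the other project.

The best move from $Q$ is by a player with budget $1$, and it yields $(X_P+1)/(t+1)$. The best move from $P$ is by $H$, and it yields $\rho(X_Q+h)/(s+\sigma)$, since in Case II she expels $G$. These moves are unprofitable exactly when $\rho\ge\rho_-(y)$ and $\rho\le\rho_+(y)$, respectively.

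Player $G$ cannot expel anyone. Bidding more than $\theta$ on $Q$ does not help her, as $\rho/s<1/t$. Bidding less forfeits $\rho X_Q/s$ and gains at most $\theta/t$, which is smaller. So she never deviates.

*Every NE is standard.* Fix an NE. Both projects are used, since otherwise Lemma 1(b) would force the coefficients to differ by a factor of at least $n$. Let $o$ be the project of lower rate and $j$ the other. By Lemma 2, $M_o$ is a whole budget. For either project, write $e=X-w$, so that its winners receive its coefficient times $1+e/w$.

In Case I, $(1-\theta+\theta^2)(1-\eta)>\theta h$. By Lemma 2(2), a leader of $j$ does not win $o$, so $M_j$ is also a whole budget. As $2\theta(1-\eta)>h$, nobody wins both projects. If $H$ were on $Q$, a player on $P$ would earn at most $1$ and could obtain at least $\rho(1-\eta)>1$ by moving. So $H$ is on $P$.

In Case II, Lemma 2 shows that a leader of $j$ wins $o$ and has a budget above $\frac32(1-\eta)>h$. So she is $G$, and by Lemma 1(b) she rides on $o$. Since
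$$\theta(M_j+M_o)=\theta\big(g+(1-\theta)M_o\big)>h,$$
nobody else wins both projects. Moreover,
$$e_o\le(1+\theta)h-2<0,\qquad e_j\ge g-\theta h-1-\eta>\eta .$$
A leader of $o$ thus earns less than $\alpha_o$ and could earn more than $\alpha_j$ by moving. Hence $o=Q$ and $j=P$.

Still in Case II, suppose $H$ is on $Q$. She does not gain by moving, so
$$\rho X_Q/w_Q\ge1+\frac{e_P+h-1}{w_P+1}.$$
The left side is less than $\rho$, so (6) gives $w_P=\Omega(t)$. In particular, $P$ has an ordinary player. Because $X_Q<w_Q$, she could obtain at least $\rho X_Q/w_Q-O(\eta)$ by moving. Therefore
$$\frac{e_P}{w_P}\ge\frac{e_P+h-1}{w_P+1}-O(\eta).$$
Multiplying by $w_P(w_P+1)=O(t^4)$ gives $e_P\ge(h-1)w_P-O(1/t)$. This is impossible, since $e_P=O(1)$. So $H$ is on $P$ in this case too.

In both cases we now have $w_P+w_Q=t+s$, $e_P=E+O(\eta)$ and $e_Q=-D+O(\eta)$. Neither a leader of $Q$ nor $H$ gains by moving, so
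$$\rho\Big(1-\frac D{w_Q}\Big)\ge1+\frac E{w_P+1}-O(\eta),\tag{7}$$
$$1+\frac E{w_P}\ge\rho\Big(1+\frac{h-D-\sigma}{w_Q+\sigma}\Big)-O(\eta).\tag{8}$$

If $w_P<t$, then $s<w_Q<s+t$. By (6), the left side of (7) is $1+E/(t+1)+O(t^{-3})$. The right side is at least $1+E/t-O(\eta)$, a contradiction.

If $w_P>t$, then by (6) the left side of (8) is at most $\rho+O(\eta)$. The right side is at least $\rho+\Omega(t^{-2})$, again a contradiction.

So $w_P=t$ and $w_Q=s$. Then $Q$ has a player with budget $1$, so $M_Q=1$ and the profile is standard. The claim is proved.

**Tuning $g$ and $\rho$.** Let $F(g)=\rho_+(K)/\rho_-(K)$. With $X_P$ and $X_Q$ taken at $y=K$,
$$F(g)=\left(1+\frac{X_P-t}{t(X_P+1)}\right)\Big/\left(1+\frac{sh-\sigma X_Q}{(s+\sigma)X_Q}\right).$$
If $\delta$ is replaced by zero, the two fractions become
$$\frac{h-\sigma}{s^*(g)+\sigma-D}\qquad\text{and}\qquad\frac{h-\sigma}{s+\sigma-D}.$$
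By the choice of $s$, the resulting values of $F-1$ at $g_0$ and $g_1$ have opposite signs and magnitude $\Omega(t^{-4})$. Restoring $\delta$ changes them by $O(\eta)$, so the signs persist.

The function $F$ is rational, with bounded derivative on $[g_0,g_1]$. Hence $O(\log(t/\delta))$ bisection steps find a rational $g$ with
$$1<F(g)<1+\frac\delta{2t}.$$
Among $n^2+1$ equally spaced rational points of the open interval $(\rho_-(K),\rho_+(K))$, one makes the coefficients generic. Take it as $\rho$. It satisfies the hypothesis of the claim.

Increasing $y$ by one lowers $X_P$ by $\delta$ and raises $X_Q$. Since $X_P+1\le2t$, this divides each of $\rho_\pm$ by at least $1+\delta/(2t)$. Thus
$$\rho_+(K+1)<\rho<\rho_-(K-1),$$
and $\rho_-(y)\le\rho\le\rho_+(y)$ holds exactly for $y=K$. By the claim, an NE exists if and only if some subset sums to $K$. The game has $O(t^2)$ players and is constructed in polynomial time. ∎

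### Proof of Corollary 2

Use the construction above with $\beta=\theta$, no items and $K=0$. This fixes $n$. On a nondegenerate interval of values of $g$ we have $F(g)>1$. For each such $g$, the claim shows that a generic $\rho$ just above $\rho_-(0)$ admits an NE, whereas a generic $\rho$ just below it does not. So
$$\rho_-(0)=\frac{s\,(t+1+E)}{(t+1)(s-D)}$$
is a boundary point of $\mathcal E(b)$. It is continuous and strictly increasing in $g$, so its values cover a nondegenerate interval. ∎
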